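\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\POF}{\mathrm{POF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\renewcommand{\arraystretch}{1.4}

\title{\bf Exact and Refined Egalitarian Prices of Fairness\\ in Approval-Based Budget Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much egalitarian social welfare is lost when a divisible budget must be shared fairly among groups of $n$ agents with approval preferences. We prove that the Nash rule guarantees exactly a $2/n$ fraction of the optimum. Hence the prices of average fair share and of the core are exactly $2/n$, which closes the gaps left by Tang, Wang and Zhang. We then show that the fairness axioms separate on instances whose optimal welfare is at least a fixed $t\in(1/2,1)$. The price of implementability tends to the constant $(2t-1)/t^2$, while that of average fair share is asymptotic to $1/((1-t)n)$. For $t>1/\sqrt2$, the price of the core is $n^{-\ln t/\ln(1-t)}$ up to a polylogarithmic factor. For $t<4/7$, it is $\Theta(1/n)$.
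\end{abstract}

\section{Introduction}

Suppose that a community has one unit of money for public projects, and each of its $n$ members names the projects she approves. The money can be split arbitrarily, and an agent's utility is the amount that reaches her approved projects. This model of participatory budgeting is due to Bogomolnaia \emph{et al.} \cite{BMS05}.

An egalitarian decision-maker wants the smallest utility, called the (egalitarian) social welfare, to be as large as possible. Groups of agents, however, expect an influence proportional to their size, and a large group may leave little for the others. The \emph{price of fairness} (POF) is the fraction of the optimal social welfare that the best fair solution retains in the worst case. A larger value therefore means a smaller loss.

Tang, Wang and Zhang \cite{TWZ20} located the prices of five group fairness axioms between $\frac2n-\frac1{n^2}$ and $\frac2n$. For the strongest axioms they left the exact value undetermined. Moreover, all five upper bounds come from one instance, in which a single agent shares no project with anybody else. Two such opposed agents cannot exist once the optimal welfare exceeds $\frac12$. In this paper we find the exact worst-case prices, and we ask how they change when the instance admits a better compromise.

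\smallskip\noindent\textbf{Fairness axioms.}
\emph{Individual Fair Share (IFS)} promises utility $1/n$ to everyone. \emph{Unanimous Fair Share (UFS)} and \emph{Group Fair Share (GFS)} extend this promise to groups with identical and with arbitrary ballots, respectively. \emph{Implementability (IMP)} asks that the outcome can be paid for by agents who each spend $1/n$ on approved projects. \emph{Average Fair Share (AFS)} protects the mean utility of a group that agrees on some project. \emph{Core Fair Share (CFS)} forbids outcomes that a group could improve on, for all its members, using only its own share of the budget.

\smallskip\noindent\textbf{Voting rules.}
The \emph{Nash Max Product (NASH)} rule maximizes the product of the utilities and meets all six axioms. Under the \emph{Conditional Utilitarian (CUT)} rule, every agent spends her share on the most popular projects that she approves.

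\subsection{Our results}

We first settle the worst case for every $n\ge2$ (Table \ref{tab:1}). The \emph{efficiency guarantee} of a rule is the fraction of the optimal welfare that it always achieves. We show in Section \ref{sec:rule} that it is $\frac2n$ for NASH, which determines the POFs of AFS and CFS. We also find the guarantee of CUT, in the form in which \cite{TWZ20} defines this rule.

\begin{table}[htbp]
\centering
\caption{Prices of fairness and efficiency guarantees over all instances.}\label{tab:1}
\begin{tabular}{c|c|c|c}
\hline
 & AFS, CFS & NASH & CUT\\ \hline
Bounds in \cite{TWZ20} & $[\frac2n-\frac1{n^2},\frac2n]$ & $[\frac2n-\frac1{n^2},\frac2n]$ & $[\frac1n,\frac1{n-3}]$\\ \hline
Exact value & $\frac2n$ & $\frac2n$ & $\frac1{n-1}$\\ \hline
\end{tabular}
\end{table}

Most of the paper concerns the POF over instances with optimal welfare at least $t$. For $t\le\frac12$ it equals $\frac2n$ for all five group axioms. For larger $t$ the axioms behave very differently, as Table \ref{tab:2} shows. Here and throughout,
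$$\gamma(t)=\frac{\ln t}{\ln(1-t)},$$
which decreases from $1$ to $0$ as $t$ goes from $\frac12$ to $1$.

\begin{table}[htbp]
\centering
\caption{The POF when the optimal welfare is at least $t$, for fixed $t$ and $n\to\infty$.}\label{tab:2}
\begin{tabular}{c|c|c|c|c}
\hline
Axioms & UFS, GFS, IMP & AFS & CFS & CFS\\ \hline
Range of $t$ & $(\frac12,1)$ & $(\frac12,1)$ & $(\frac12,\frac47)$ & $(\frac1{\sqrt2},1)$\\ \hline
Lower bounds & $\frac{2t-1}{t^2}$ & $\frac1{(1-t)n}$ & $\frac1{(1-t)n}$ & $\Omega(n^{-\gamma(t)})$\\ \hline
Upper bounds & $\frac{2t-1}{t^2}+\frac6{\sqrt n}$ & $\frac1{(1-t)n}+O(\frac1{n^2})$ & $O(\frac1n)$ & $O(n^{-\gamma(t)}\log^{18}n)$\\ \hline
\end{tabular}
\end{table}

The last column is our main technical result (Theorems \ref{thm:corelow} and \ref{thm:coreup}). For example, if everybody can be given utility $\frac34$, then some CFS solution gives everybody $\Omega(n^{-\gamma})$ with $\gamma=\gamma(\frac34)\approx0.208$, and this exponent is optimal. Under the same assumption NASH may give some agent only $O(1/n)$. We do not determine the order of the price of CFS for $\frac47\le t\le\frac1{\sqrt2}$.

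\subsection{Related work}

The axioms and rules above were developed by Bogomolnaia \emph{et al.} \cite{BMS05}, Duddy \cite{Duddy15}, Fain \emph{et al.} \cite{FGM16} and Aziz \emph{et al.} \cite{ABM19}. Brandl \emph{et al.} \cite{BBGPSS22} study IMP under the name of decomposability. It is equivalent to GFS \cite{BBPS21}. G\"olz and Yaghoubizade \cite{GY26} relate IMP and CFS to axioms for committee elections, and Aziz \emph{et al.} \cite{ALLSV24} approximate AFS and the core by simple payment schemes.

The price of fairness was studied for resource allocation by Bertsimas \emph{et al.} \cite{BFT11}, and for budget division with utilitarian welfare by Michorzewski \emph{et al.} \cite{MPS20}. The closest work to ours is that of Tang \emph{et al.} \cite{TWZ20}, whose model and notation we use. Besides the bounds in Table \ref{tab:1}, they prove that the POFs of UFS and GFS are $\frac2n$. By the equivalence in \cite{BBPS21} the same value follows for IMP, so we do not count it as new. We know of no later improvement for AFS, CFS or NASH, and of no earlier analysis of these prices as functions of $t$.

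Several of our tools are borrowed. The analysis of NASH starts from the same optimality condition as in \cite{TWZ20}, and our instances for AFS interpolate between two examples given there. The distribution in Theorem \ref{thm:imp} is one step of the proportional spending dynamics considered in \cite{BBGPSS22}. The results on CFS adapt two standard methods for set cover, the greedy method and randomized rounding.

\section{Preliminaries}\label{sec:pre}

An instance $I=(N,P,A)$ has agents $N=\{1,\dots,n\}$ with $n\ge2$, a finite set $P$ of projects, and a nonempty approval set $A_i\subseteq P$ for each agent $i$. We write $\mathcal I_n$ for the set of instances with $n$ agents, with no bound on $|P|$, and $N(p)$ for the set of agents who approve $p$. A set of projects \emph{covers} an agent if she approves one of its members.

A \emph{distribution} is a vector $\x\in\mathbb R_{\ge0}^P$ whose entries sum to $1$. For any $\z\in\mathbb R^P_{\ge0}$ let $u_i(\z)=\sum_{p\in A_i}z_p$. The social welfare of $\x$ is $sw(I,\x)=\min_iu_i(\x)$, and $sw^*(I)$ is its maximum over all distributions. A distribution $\x$ satisfies
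\begin{itemize}
\item IFS if $sw(I,\x)\ge1/n$;
\item UFS if $u_i(\x)\ge|S|/n$ whenever $i\in S\subseteq N$ and all members of $S$ have the same approval set;
\item GFS if the projects in $\bigcup_{i\in S}A_i$ together receive at least $|S|/n$, for each $S\subseteq N$;
\item IMP if $\x=\frac1n\sum_i\x^i$, where each $\x^i$ is a distribution supported on $A_i$;
\item AFS if each nonempty $S\subseteq N$ with a commonly approved project has mean utility at least $|S|/n$;
\item CFS if no nonempty $S\subseteq N$ \emph{blocks} $\x$, where $S$ blocks $\x$ if some $\z\ge0$ with $\sum_pz_p=|S|/n$ has $u_i(\z)>u_i(\x)$ for all $i\in S$.
\end{itemize}
Directly from the definitions, IMP implies GFS, each of GFS, AFS and CFS implies UFS, and UFS implies IFS.

NASH returns a distribution maximizing $\prod_iu_i(\x)$. It satisfies CFS and AFS \cite{FGM16,ABM19} as well as IMP \cite{BBGPSS22}, so every axiom can be met in every instance. CUT returns $\frac1n\sum_i\x^i$, where $\x^i$ is uniform on the projects $p\in A_i$ with largest $|N(p)|$. As in \cite{TWZ20}, projects with the same supporters are counted separately.

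For an axiom $X$ and $t\in[0,1]$, define
$$\POF_X(n,t)=\inf_{I\in\mathcal I_n:\ sw^*(I)\ge t}\ \ \sup_{\x\text{ satisfies }X}\ \frac{sw(I,\x)}{sw^*(I)}.$$
This is nondecreasing in $t$, and $t=0$ gives the POF of \cite{TWZ20}. In asymptotic statements $t$ is fixed, and the hidden constants may depend on it.

We begin with a sufficient condition for CFS.

\begin{proposition}\label{prop:cert}
If every nonempty $S\subseteq N$ has a member $i$ with $u_i(\x)\ge|S|/n$, then $\x$ satisfies CFS.
\end{proposition}
\begin{proof}
A budget of $|S|/n$ gives that member utility at most $|S|/n$.
\end{proof}

\section{Guarantees for fairness axioms}\label{sec:fair}

For any fixed $t>\frac12$, the three weaker group axioms cost only a constant factor.

\begin{theorem}\label{thm:imp}
Let $\frac12<t<1$, $n\ge3$ and $X\in\{\mathrm{UFS},\mathrm{GFS},\mathrm{IMP}\}$. Then
$$\frac{2t-1}{t^2}\le\POF_X(n,t)\le\frac{2t-1}{t^2}+\frac6{\sqrt n}.$$
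\end{theorem}
\begin{proof}
It suffices to prove the lower bound for IMP and the upper bound for UFS. Let $\y$ be an optimal distribution, with welfare $s\ge t$. Let $\x^i$ be the restriction of $\y$ to $A_i$, divided by $u_i(\y)$. Since $\y$ spends at most $1-s$ outside $A_j$, we have $u_j(\x^i)\ge1-\frac{1-s}s$ for all $i,j$. So $\frac1n\sum_i\x^i$ achieves at least the fraction $\frac{2s-1}{s^2}$ of the optimum, and this expression increases on $(0,1]$.

For the upper bound, put $k=\lceil\sqrt n\rceil$, $q=2-\frac1t$ and $r=\lceil qk\rceil$. Divide the agents into a minority of size $k$ and the remaining $n-k$ agents. Project $p_0$ is approved by the minority. For each $r$-subset of the minority, one project is approved by this subset and by all the remaining agents. Spending $1-t$ on $p_0$ and $t$ evenly on the other projects gives welfare $\min\{t,\,1-t+tr/k\}=t$. UFS for the remaining agents leaves at most $k/n$ for $p_0$. The mean utility of the minority is then at most $\frac kn+\frac rk\le q+\frac3{\sqrt n}$. Dividing by $t$ gives the bound.
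\end{proof}

In contrast, the price of AFS stays of order $1/n$. The matching lower bound will come from NASH (Corollary \ref{cor:afs}).

\begin{theorem}\label{thm:afs}
Let $\frac12\le t\le1-\frac1n$ and $d=\lfloor(n-1)(1-t)/t\rfloor$. Then $\POF_{\mathrm{AFS}}(n,t)\le\frac{n-1+d}{nd}$.
\end{theorem}
\begin{proof}
Note that $1\le d\le n-1$. Let $S=N\setminus\{n\}$. Project $p_0$ is approved by $S$, and for each $d$-subset $D\subseteq S$ a project $p_D$ is approved by $N\setminus D$. Put $s=\frac{n-1}{n-1+d}\ge t$. Spending $1-s$ on $p_0$ and $s$ evenly on the other projects gives every agent utility $s$. Under any distribution $\x$, the mean utility of $S$ is $1-\frac d{n-1}u_n(\x)$. AFS requires this to be at least $1-\frac1n$, so $u_n(\x)\le\frac{n-1}{nd}$. Now divide by $s$.
\end{proof}

We turn to CFS. To use Proposition \ref{prop:cert}, we need enough agents with utility close to $1$, while nobody's utility may be too small. We therefore select projects one at a time and follow two sets: the agents who approve all the selected projects, and those who approve none. The exponent $\gamma(t)$ is the rate at which the first set must shrink relative to the second.

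\begin{theorem}\label{thm:corelow}
For each $t\in(\frac1{\sqrt2},1)$ there is a constant $c>0$ such that every $I\in\mathcal I_n$ with $sw^*(I)\ge t$ has a CFS distribution of welfare at least $c\,n^{-\gamma(t)}$. In particular, $\POF_{\mathrm{CFS}}(n,t)=\Omega(n^{-\gamma(t)})$.
\end{theorem}
\begin{proof}
Write $\gamma=\gamma(t)$ and $h=2t-1$, and consider the increasing affine functions
$$g_1(b)=h+b,\qquad g_2(b)=t(1-\gamma)+\frac{\gamma t}{1-t}\,b.$$
Both equal $t$ at $b=1-t$. Since $(1-t)^\gamma=t$, the function $g_2$ is the tangent to the strictly concave function $b^\gamma$ at that point. Hence $g_2(b)\ge b^\gamma\ge b$ on $[0,1]$. Both functions are positive at $0$ and exceed $1$ at $1$. So we can fix $\lambda\in(0,1)$ such that $g(0)\ge\lambda$ and $g(1-\lambda)\ge1$ for $g\in\{g_1,g_2\}$.

Let $\kappa=\frac{1-t}{th}$, which is less than $1$ because $2t^2>1$. Put $\varepsilon=(1-\kappa)/3$, choose an integer $J\ge1$ with $(1-h)^J\le\varepsilon\lambda^2$, and set
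$$c=\varepsilon\lambda^{J+1}\bigl(1-(1-\lambda)^\gamma\bigr).$$

\emph{Selecting the projects.} Start with $T_0=B_0=N$. In step $j=0,1,\dots$, as long as $B_j\ne\emptyset$, select a project $q_j$ and define
$$T_{j+1}=T_j\cap N(q_j),\quad B_{j+1}=B_j\setminus N(q_j),\quad a_j=\frac{|T_{j+1}|}{|T_j|},\quad b_j=\frac{|B_{j+1}|}{|B_j|}.$$
We require $a_j\ge g(b_j)$, with $g=g_1$ for $j<J$ and $g=g_2$ for $j\ge J$. Such a project exists: if $q_j$ is drawn from an optimal distribution, then $\E a_j\ge t=g(1-t)\ge\E g(b_j)$. By the choice of $\lambda$, we have $a_j\ge\lambda$ and $b_j\le1-\lambda$. Thus $T_j$ never becomes empty, and the process stops with $B_r=\emptyset$ after $r=O(\log n)$ steps.

\emph{Two estimates.} Let $\tau_j=|T_j|/n$ and $\beta_j=|B_j|/n$. The ratio $\beta_j/\tau_j$ never increases, since $a_j\ge b_j$. In step $0$ we have $1-b_0=a_0\ge h+b_0$, so $b_0\le1-t$. In every step $j<J$ we have $b_j\le1-h$ and $b_j/a_j\le b_j/(h+b_j)\le1-h$. Therefore
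$$\frac{\beta_j}{\tau_j}\le\frac{1-t}t=\kappa h\quad(1\le j\le r),\qquad\quad\frac{\beta_j}{\tau_j}\le\varepsilon\lambda^2\quad(J\le j\le r).$$
We claim that for $1\le j<r$,
\begin{equation}\label{eq:tails}
\sum_{k=j}^{r-1}\beta_k\le(\kappa+\varepsilon)\tau_{j+1}\qquad\text{and}\qquad c\sum_{k=j}^{r-1}\beta_k^\gamma\le\varepsilon\tau_{j+1}.
\end{equation}
In the first sum, terms with $k<J$ occur only if $j<J$. Comparing with a geometric series of ratio $1-h$, their total is at most
$$\beta_j\Bigl(1+\frac{b_j}h\Bigr)\le\frac{\beta_ja_j}h\le\kappa\tau_{j+1}.$$
The remaining terms, if any, start at $j'=\max\{j,J\}$. Their total is at most $\beta_{j'}/\lambda\le\varepsilon\lambda\tau_{j'}\le\varepsilon\lambda\tau_j\le\varepsilon\tau_{j+1}$. For the second sum, recall that $a_k\ge\lambda$ in all steps and $a_k\ge b_k^\gamma$ for $k\ge J$. Hence $\tau_{j+1}\ge\lambda^{J+1}\beta_j^\gamma$. Together with $\sum_{k\ge j}\beta_k^\gamma\le\beta_j^\gamma/(1-(1-\lambda)^\gamma)$, this proves \eqref{eq:tails}.

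\emph{Dividing the budget.} Let $\x$ assign $\beta_k+c\beta_k^\gamma$ to $q_k$ for $1\le k<r$, and the rest to $q_0$. By \eqref{eq:tails}, the total $R_j$ assigned to $q_j,\dots,q_{r-1}$ satisfies
$$R_j\le(1-\varepsilon)\tau_{j+1}\qquad(1\le j<r).$$
In particular, $q_0$ receives at least $\varepsilon\ge c$. Since $\beta_k\ge1/n$ for $k<r$, every selected project receives at least $cn^{-\gamma}$. These projects cover all agents, so $sw(I,\x)\ge cn^{-\gamma}$.

Finally, we check the condition of Proposition \ref{prop:cert} for a nonempty set $S$. If $S\subseteq B_1$, take the largest $j$ with $S\subseteq B_j$. Then $j<r$, and some member of $S$ approves $q_j$. Her utility exceeds $\beta_j\ge|S|/n$. Otherwise $S$ meets $T_1=N\setminus B_1$. Take the largest $j\le r$ with $S\cap T_j\neq\emptyset$, and let $i\in S\cap T_j$. If $j=r$, then $u_i(\x)=1$. If $j<r$, then $u_i(\x)\ge1-R_j>1-\tau_{j+1}\ge|S|/n$.
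\end{proof}

The condition of Proposition \ref{prop:cert} is much stronger than CFS. Nevertheless, no other CFS distribution achieves a better exponent in the worst case.

\begin{theorem}\label{thm:coreup}
For each $t\in[\frac{\sqrt5-1}2,1)$, we have $\POF_{\mathrm{CFS}}(n,t)=O(n^{-\gamma(t)}\log^{18}n)$.
\end{theorem}

The proof uses a random instance. A few special agents force money onto many \emph{basic} projects. For most other agents, a mixture of these projects is slightly worse than a mixture of \emph{derived} projects, and this slack allows an almost complete coalition to block. The derived projects are designed so that they do not improve the rate $\gamma(t)$ described before Theorem \ref{thm:corelow}.

Let $n$ be sufficiently large, and put
$$L=\lceil\ln n\rceil,\qquad K=5L^5,\qquad\theta=t+\frac1L,\qquad\gamma=\gamma(t),\qquad\gamma'=\gamma(\theta).$$
Since $t^2\ge1-t$, we have $0<\gamma'\le\gamma\le\frac12$. Also $\gamma-\gamma'=O(1/L)$, so $n^{-\gamma'}=O(n^{-\gamma})$. Let $\ell$ be the largest integer with $(1-\theta)^\ell\ge L^2/\sqrt n$. Then $2\le\ell\le L$ and $(1-\theta)^\ell=O(L^2/\sqrt n)$.

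There are $L^3$ basic projects. For each set $\pi$ of $\ell$ basic projects, there are $n$ derived projects of \emph{type} $\pi$. The type of a basic project $p$ is $\{p\}$. There are $\lceil\sqrt n\rceil$ \emph{special} agents, and the others are \emph{regular}. The agents draw their approval sets independently, as follows.
\begin{itemize}
\item Every agent $i$ approves each basic project independently with probability $\theta$. Let $s_i(\pi)$ be the fraction of the projects in $\pi$ that she approves.
\item Special agents approve no derived project. Given her basic approvals, a regular agent $i$ approves the derived projects independently, each project of type $\pi$ with probability $\phi(s_i(\pi))$, where $\phi(s)=s+s(1-s)/K$.
\end{itemize}
For a set $Q$ of projects, let $\tau(Q)$ and $\beta(Q)$ be the probabilities that a regular agent approves all of $Q$ and none of $Q$, respectively. These numbers do not depend on the outcome of the draw.

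\begin{lemma}\label{lem:rate}
If $|Q|\le K$, then $\tau(Q)\le6\beta(Q)^{\gamma'}$.
\end{lemma}
\begin{proof}
Consider a regular agent. For $q\in Q$, let $s_q$ be the fraction of the type of $q$ that she approves. As $\phi(0)=0$ and $\phi(1)=1$, the formulas $\tau(Q)=\E\prod_q\phi(s_q)$ and $\beta(Q)=\E\prod_q(1-\phi(s_q))$ hold even if $Q$ contains basic projects.

For each $q\in Q$, independently pick a uniformly random member of its type, and let $D$ be the set of picked projects. The probability that the agent approves all of $D$ is $\E\prod_qs_q=\E\theta^{|D|}$. Likewise, $\E\prod_q(1-s_q)=\E(1-\theta)^{|D|}$. From $\phi(s)\le(1+\frac1K)s$ and $1-\phi(s)\ge(1-\frac1K)(1-s)$ we get
$$\tau(Q)\le e\,\E\theta^{|D|},\qquad\beta(Q)\ge\tfrac14\,\E(1-\theta)^{|D|}.$$
Since $\theta=(1-\theta)^{\gamma'}$, Jensen's inequality gives $\tau(Q)\le e\,(4\beta(Q))^{\gamma'}\le6\beta(Q)^{\gamma'}$.
\end{proof}

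\begin{lemma}\label{lem:draw}
With probability tending to $1$, the instance has the following properties.
\begin{itemize}
\item[(a)] Every agent approves at least a fraction $t$ of the basic projects.
\item[(b)] No set of $\ell$ basic projects covers all special agents.
\item[(c)] For every regular agent $i$ and every set $\pi$ of $\ell$ basic projects, the fraction of derived projects of type $\pi$ that $i$ approves equals $s_i(\pi)$ if $s_i(\pi)\in\{0,1\}$, and is at least $s_i(\pi)+\mu$ otherwise, where $\mu=\frac1{4KL}$.
\item[(d)] For every $Q$ with $|Q|\le K$, at most $2n\tau(Q)+L^8$ regular agents approve all of $Q$, and at most $2n\beta(Q)+L^8$ approve none of $Q$. If such a set $Q$ covers all regular agents, then $\beta(Q)\le2L^8/n$.
\end{itemize}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, (a) fails with probability at most $ne^{-2L}$. There are at most $L^{3L}$ sets $\pi$, so (b) fails with probability at most $L^{3L}e^{-\sqrt n(1-\theta)^\ell}\le L^{3L}e^{-L^2}$.

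The first part of (c) holds with probability $1$. If $0<s_i(\pi)<1$, then $\phi(s_i(\pi))-s_i(\pi)\ge\frac1{2K\ell}\ge2\mu$. By Hoeffding's inequality, (c) fails with probability at most $nL^{3L}e^{-2n\mu^2}$.

A binomial variable $Y$ with mean $\nu$ satisfies $\Pr[Y=0]\le e^{-\nu}$ and $\E e^Y\le e^{2\nu}$. The latter gives $\Pr[Y\ge2\nu+L^8]\le e^{-L^8}$. At least $n/2$ agents are regular, so a given set $Q$ violates (d) with probability at most $3e^{-L^8}$. Since $|P|+1\le e^{L^2}$, there are at most $e^{KL^2}=e^{5L^7}$ sets to consider. All four failure probabilities tend to $0$.
\end{proof}

Fix an instance $I$ with these properties. By (a), $sw^*(I)\ge t$.

\begin{lemma}\label{lem:subset}
There is a number $W=O(L^4n^{1-\gamma})$ with the following property. Every set $Q\subseteq P$ that covers all regular agents has a subset $Q'$ with $|Q'|\le K$ such that at most $W$ regular agents approve all of $Q'$.
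\end{lemma}
\begin{proof}
For a basic project $p$, let $Q_p$ consist of the projects in $Q$ whose type contains $p$. Let $H$ be the set of basic projects $p$ with $|Q_p|\ge4L^2$. Form $Q'$ by taking $4L^2$ members of $Q_p$ for each $p\in H$, and all of $Q_p$ for each basic $p\notin H$. Then $|Q'\cup H|\le4L^5+L^3\le K$.

The type of a project in $Q\setminus Q'$ is contained in $H$. By (c), a regular agent who approves a project also approves a member of its type. So $Q'\cup H$ covers all regular agents, and (d) and Lemma \ref{lem:rate} give
$$\tau(Q'\cup H)\le6(2L^8/n)^{\gamma'}=O(L^4n^{-\gamma}).$$
To pass to $\tau(Q')$, consider a newly drawn regular agent, and condition on basic approvals in which she disapproves some $p\in H$. She then disapproves the projects of $Q_p$ independently, each with probability at least $(1-\frac1K)\frac1\ell\ge\frac1{2L}$. Hence she approves all of $Q'$ with probability at most $(1-\frac1{2L})^{4L^2}\le n^{-2}$. It follows that $\tau(Q')\le\tau(Q'\cup H)+n^{-2}$. Applying (d) to $Q'$ finishes the proof.
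\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coreup}]
Let $\x$ be a CFS distribution of $I$, and let $c=sw(I,\x)>0$. We identify two parts of $\x$ and move both to derived projects.

\emph{The first part.} The basic projects with $x_p<c/L^3$ together receive less than $c$. So the basic projects with $x_p\ge c/L^3$ cover all special agents, and by (b) there are more than $\ell$ of them. Let $\pi$ consist of $\ell$ such projects. Let $\mathbf b$ be the uniform distribution on $\pi$, and let $\mathbf d$ be the uniform distribution on the derived projects of type $\pi$. With $a=c/(2L^3)$, we have $a\mathbf b\le\x/2$ in every coordinate.

\emph{The second part.} Put each project $p$ into a random set $Q$ independently with probability $\min\{1,2Lx_p/c\}$. A given agent is left uncovered with probability at most $e^{-2L}\le n^{-2}$, so $Q$ covers all agents with probability at least $\frac12$. Condition on this event, choose $Q'\subseteq Q$ by Lemma \ref{lem:subset}, and define the vector $\mathbf v$ by $v_p=\Pr[p\in Q']$. Then
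$$v_p\le\frac{4Lx_p}c\qquad\text{and}\qquad V:=\sum_pv_p\le K.$$
The expected number of projects in $Q'$ that agent $i$ disapproves is $V-u_i(\mathbf v)$. Let $T$ be the set of regular agents for whom this is less than $\frac12$. Each of them approves all of $Q'$ with probability more than $\frac12$, and therefore $|T|\le2W$. With
$$\varepsilon=\frac{a\mu}{2K}=\frac c{400L^{14}},$$
we have $\varepsilon\mathbf v\le\x/2$.

\emph{The blocking coalition.} By the two coordinatewise bounds, $\x'=\x-a\mathbf b-\varepsilon\mathbf v+(a+\varepsilon V)\mathbf d$ is a distribution. It satisfies
$$u_i(\x')-u_i(\x)=a\bigl(u_i(\mathbf d)-s_i(\pi)\bigr)+\varepsilon\bigl(Vu_i(\mathbf d)-u_i(\mathbf v)\bigr).$$
Let $S$ be the set of regular agents $i\notin T$ with $s_i(\pi)>0$, and let $i\in S$. If $s_i(\pi)<1$, then by (c) her gain is at least $a\mu-\varepsilon K=\varepsilon K$. If $s_i(\pi)=1$, then $u_i(\mathbf d)=1$ and her gain is $\varepsilon(V-u_i(\mathbf v))\ge\varepsilon/2$. So every member of $S$ gains at least $\varepsilon/2$.

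Let $\delta=1-|S|/n$. Applying (d) to $\pi$, and using $\gamma\le\frac12$, we obtain
$$\delta\le\frac{\lceil\sqrt n\rceil+2W+L^8}n+2(1-\theta)^\ell=O(L^4n^{-\gamma}).$$
In particular, $S\ne\emptyset$. The coalition $S$ can afford $(1-\delta)\x'$, which gives each member $i$ at least $u_i(\x)+\varepsilon/2-\delta$. Since $S$ does not block $\x$, we must have $\varepsilon\le2\delta$. Thus $c\le800L^{14}\delta=O(L^{18}n^{-\gamma})$, and the theorem follows from $sw^*(I)\ge t$.
\end{proof}

Some restriction on $t$ is necessary in Theorem \ref{thm:corelow}. Although $\gamma(t)<1$ for all $t>\frac12$, the price of CFS remains of order $1/n$ on an interval above $\frac12$.

\begin{theorem}\label{thm:small}
For each $t<\frac47$, we have $\POF_{\mathrm{CFS}}(n,t)=\Theta(1/n)$.
\end{theorem}
\begin{proof}
The lower bound holds because CFS implies IFS. For the upper bound, choose an integer $r\ge2$ with $s:=\frac{4r}{7r+1}\ge t$, and put $k=4r$ and $a=\frac1{2k}$. For large $n$, take groups $O_1,\dots,O_k$ of $\lfloor(n-1)a\rfloor$ agents each, one special agent, and a group $C$ of all other agents. Their shares of the population tend to $a$ for each $O_i$ and to $\frac12$ for $C$.

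Project $p_0$ is approved by all the groups $O_i$. For each $R\subseteq\{1,\dots,k\}$ of size $r-1$ or $r$, a project $p_R$ is approved by $C$ and by the groups $O_i$ with $i\in R$. The special agent approves the projects $p_R$ with $|R|=r-1$. Spending $s$ evenly on her projects and $1-s$ on $p_0$ gives every agent utility $s$.

Given a distribution $\x$, let $x_0$ be the budget of $p_0$. Then $C$ has utility $w=1-x_0$, and $O_i$ has utility $U_i=x_0+f_i$ for some $f_i\in[0,w]$. If the special agent has utility $c$, then $\sum_if_i=rw-c$. Conversely, the polytope $\{f\in[0,1]^k:\sum_if_i\le r\}$ has integral vertices, which gives the following fact.
\begin{itemize}
\item[$(*)$] If $0\le f_i'\le w'$ for all $i$ and $\sum_if_i'\le rw'$, then a budget $w'$ can be spent on the projects $p_R$ with $|R|=r$ so that $C$ gets $w'$ and each $O_i$ gets at least $f_i'$.
\end{itemize}

It suffices to show that, for large $n$, every CFS distribution has $c<3k/n$. Suppose instead that for infinitely many $n$ some CFS distribution $\x^{(n)}$ has $c^{(n)}\ge3k/n$. The set of projects does not depend on $n$, so we may assume that $\x^{(n)}$ converges to a distribution $\x$. No union of groups can use its limiting share to make all its members strictly better off than in $\x$, for then it would block $\x^{(n)}$ for large $n$.

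Number the groups so that $U_1\ge\dots\ge U_k$ in $\x$. The coalition $C$ shows that $w\ge\frac12$. The coalition $O_i\cup\dots\cup O_k$, spending on $p_0$, shows that $U_i\ge(k-i+1)a$. Let $j\in\{0,\dots,k\}$ be the largest index such that $U_i\ge1-(i-1)a=(k-i+1)a+\frac12$ for all $i\le j$. Then
$$\frac{k+1}4+\frac j2\le\sum_iU_i\le kx_0+\frac k4.$$
Hence $x_0>ja$, and $j<k$ because $x_0\le\frac12$. For $i>j$ we have $U_i\le U_{j+1}<1-ja$, that is, $f_i+ja<w$.

Suppose that $j\ge1$. Since $f_i>w-ja$ for $i\le j$,
$$\sum_{i>j}(f_i+ja)<rw-j(w-ja)+(k-j)ja=rw-j\bigl(w-\tfrac12\bigr)\le rw.$$
For small $\xi>0$ we can therefore apply $(*)$ with $w'=w+\xi$, with $f_i'=f_i+ja+2\xi$ for $i>j$, and with $f_i'=0$ for $i\le j$. Spend a further $x_0-ja-\xi$ on $p_0$. The total is $1-ja$, the limiting share of $C\cup O_{j+1}\cup\dots\cup O_k$, and each of these groups gains at least $\xi$. This is impossible.

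So $j=0$, which means that $x_0>0$ and $f_i<w$ for all $i$. For large $n$ in our sequence, apply $(*)$ with $w'=w^{(n)}+\frac1n$ and $f_i'=f_i^{(n)}+\frac3n$. This is allowed, as $f_i'\le w'$ and $\sum_if_i'=rw^{(n)}-c^{(n)}+\frac{3k}n\le rw'$. Spend a further $x_0^{(n)}-\frac2n$ on $p_0$. The total is $1-\frac1n$, and every agent other than the special one gains at least $\frac1n$. These $n-1$ agents block $\x^{(n)}$, a contradiction.
\end{proof}

\section{Guarantees for voting rules}\label{sec:rule}

We now analyze NASH and CUT. The bound for NASH also supplies the remaining lower bounds in Tables \ref{tab:1} and \ref{tab:2}. The efficiency guarantee of a rule $f$ is
$$k_{\mathit{eff}}(f)=\inf_{I\in\mathcal I_n}\frac{sw(I,f(I))}{sw^*(I)}.$$

\begin{theorem}\label{thm:nash}
Let $I\in\mathcal I_n$ and $s=sw^*(I)$, and let $\x$ be returned by NASH. If $s=1$, then $sw(I,\x)=1$. Otherwise,
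$$\frac{sw(I,\x)}{s}\ge\frac1{n\min\{s,1-s\}}\ge\frac2n.$$
\end{theorem}
\begin{proof}
If $s=1$, the maximum product is $1$, and so all utilities are $1$. Let $s<1$. All utilities under $\x$ are positive. For any distribution $\y$, the derivative of $\sum_i\ln u_i$ at $\x$ in the direction $\y-\x$ is nonpositive, so
\begin{equation}\label{eq:foc}
\sum_{i\in N}\frac{u_i(\y)}{u_i(\x)}\le n.
\end{equation}
In particular, $\psi(p):=\sum_{i\in N(p)}1/u_i(\x)\le n$ for every project $p$. Since $\sum_px_p\psi(p)=n$, we have $\psi(p)=n$ whenever $x_p>0$.

Let agent $j$ have the smallest utility $u=sw(I,\x)$. Any $p\in A_j$ gives $1/u\le\psi(p)\le n$, so $u/s\ge\frac1{ns}$. As $u\le s<1$, some project $q\notin A_j$ has $x_q>0$. Therefore $\sum_{i\ne j}1/u_i(\x)\ge\psi(q)=n$. Taking an optimal distribution as $\y$ in \eqref{eq:foc}, we get
$$n\ge s\sum_{i\in N}\frac1{u_i(\x)}\ge s\Bigl(\frac1u+n\Bigr),$$
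which rearranges to $u/s\ge\frac1{n(1-s)}$.
\end{proof}

The argument in \cite{TWZ20} bounds $\sum_{i\ne j}1/u_i(\x)$ from below by $n-1$. The new step is to raise this to $n$, using a funded project that agent $j$ disapproves.

\begin{corollary}\label{cor:exact}
For every $n\ge2$, the efficiency guarantee of NASH is $\frac2n$. Moreover, $\POF_X(n,t)=\frac2n$ for all $t\le\frac12$ and all $X\in\{\mathrm{UFS},\mathrm{GFS},\mathrm{IMP},\mathrm{AFS},\mathrm{CFS}\}$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:nash}, since NASH satisfies all five axioms. For the upper bounds we recall the instance of \cite[Theorem 3.3]{TWZ20}, in which $n-1$ agents approve only one project and the last agent approves only another. Its optimal welfare is $\frac12$, while UFS leaves $\frac1n$ to the last agent.
\end{proof}

Combining Theorem \ref{thm:nash} with Theorem \ref{thm:afs}, we obtain the price of AFS above $\frac12$.

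\begin{corollary}\label{cor:afs}
For $\frac12\le t\le1-\frac1n$, both $\POF_{\mathrm{AFS}}(n,t)$ and $\POF_{\mathrm{CFS}}(n,t)$ are at least $\frac1{(1-t)n}$. For AFS, equality holds whenever $(n-1)(1-t)/t$ is an integer, and $\POF_{\mathrm{AFS}}(n,t)=\frac1{(1-t)n}+O(\frac1{n^2})$ for every fixed $t\in[\frac12,1)$.
\end{corollary}

\begin{theorem}\label{thm:cut}
For every $n\ge2$, the efficiency guarantee of CUT, as defined in Section \ref{sec:pre}, is $\frac1{n-1}$.
\end{theorem}
\begin{proof}
If some project is approved by all agents, CUT achieves welfare $1$. Otherwise the utilities under any distribution sum to at most $n-1$, so $sw^*(I)\le\frac{n-1}n$. CUT gives everyone at least $\frac1n$, which proves the lower bound.

For the upper bound, take for each $i<n$ one project approved by $N\setminus\{i\}$, and take $M$ projects approved by $N\setminus\{n\}$. The optimal welfare is $\frac{n-1}n$. All projects have $n-1$ supporters, so under CUT every agent spreads her share over her whole approval set. Agent $n$ then has utility $\frac1n+\frac{n-1}n\cdot\frac{n-2}{M+n-2}$, which tends to $\frac1n$ as $M\to\infty$.
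\end{proof}

\section{Conclusion}

Over all instances with approval preferences, the five group fairness axioms have the same egalitarian price $\frac2n$, and NASH attains it. When the optimal welfare is at least a fixed $t\in(\frac1{\sqrt2},1)$, they fall into three classes. The price is a constant for UFS, GFS and IMP, it is $n^{-\gamma(t)}$ up to a polylogarithmic factor for CFS, and it is of order $1/n$ for AFS. In this range the worst-case performance of NASH is asymptotically optimal among rules satisfying AFS, but it is a polynomial factor away from the best among rules satisfying CFS.

Two questions about CFS remain. For $\frac47\le t\le\frac1{\sqrt2}$, Theorem \ref{thm:coreup} and monotonicity in $t$ give the upper bound $O(n^{-\min\{\gamma(t),1/2\}}\log^{18}n)$, while our lower bound is only $\Omega(1/n)$. It would be interesting to find the value of $t$ in this interval at which the price ceases to be of order $1/n$. We have also not optimized the logarithmic factor in Theorem \ref{thm:coreup}, and we do not know whether it can be removed.

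\begin{thebibliography}{99}

\bibitem{ABM19}
H. Aziz, A. Bogomolnaia, and H. Moulin. Fair mixing: the case of dichotomous preferences. In \emph{Proceedings of the 20th ACM Conference on Economics and Computation (EC)}, pages 753--781, 2019.

\bibitem{ALLSV24}
H. Aziz, P. Lederer, X. Lu, M. Suzuki, and J. Vollen. Approximately fair and population consistent budget division via simple payment schemes. arXiv:2412.02435, 2024.

\bibitem{BFT11}
D. Bertsimas, V. F. Farias, and N. Trichakis. The price of fairness. \emph{Operations Research}, 59(1):17--31, 2011.

\bibitem{BMS05}
A. Bogomolnaia, H. Moulin, and R. Stong. Collective choice under dichotomous preferences. \emph{Journal of Economic Theory}, 122(2):165--184, 2005.

\bibitem{BBGPSS22}
F. Brandl, F. Brandt, M. Greger, D. Peters, C. Stricker, and W. Suksompong. Funding public projects: a case for the Nash product rule. \emph{Journal of Mathematical Economics}, 99:102585, 2022.

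\bibitem{BBPS21}
F. Brandl, F. Brandt, D. Peters, and C. Stricker. Distribution rules under dichotomous preferences: two out of three ain't bad. In \emph{Proceedings of the 22nd ACM Conference on Economics and Computation (EC)}, 2021.

\bibitem{Duddy15}
C. Duddy. Fair sharing under dichotomous preferences. \emph{Mathematical Social Sciences}, 73:1--5, 2015.

\bibitem{FGM16}
B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. In \emph{Proceedings of the 12th International Conference on Web and Internet Economics (WINE)}, pages 384--399, 2016.

\bibitem{GY26}
P. G\"olz and H. Yaghoubizade. Approval-based apportionment: like portioning, approximately like committee voting. arXiv:2608.27605, 2026.

\bibitem{MPS20}
M. Michorzewski, D. Peters, and P. Skowron. Price of fairness in budget division and probabilistic social choice. In \emph{Proceedings of the 34th AAAI Conference on Artificial Intelligence (AAAI)}, pages 2184--2191, 2020.

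\bibitem{TWZ20}
Z. Tang, C. Wang, and M. Zhang. Price of fairness in budget division for egalitarian social welfare. arXiv:2010.09637, 2020.

\end{thebibliography}

\end{document}
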